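\documentclass{svmult}
\usepackage{amsmath,amssymb,bbm}
\smartqed

\def\PP{\mathbb P}
\def\PE{\mathbb E}
\def\X{\mathsf X}
\newcommand{\tv}[1]{\|#1\|_{\mathrm{TV}}}
\newtheorem{step}{Step}

\begin{document}

\title*{The cost of an arbitrary small set for stochastically monotone Markov chains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
The standard total variation bounds for stochastically monotone chains require a small set at one end of the state space. We determine what is lost without this requirement. Let $t_*$ be the largest expected regeneration time associated with an arbitrary one-step small set. On a connected partially ordered set with $N$ points, a monotone chain mixes in time $O(t_*\log\log N)$, and we construct chains which need this much time. On a Borel subset of the real line only constants are lost, for polynomial moment bounds and for a class of subgeometric tail bounds. The upper bounds are proved by counting fixed points of random maps.
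\end{abstract}

\section{Introduction}

Consider a Markov kernel $P$ on an ordered space $(\X,\preceq)$, with invariant probability $\pi$. The kernel is \emph{stochastically monotone} if $P\varphi$ is non decreasing whenever $\varphi$ is bounded, measurable and non decreasing. For a signed measure $\xi$, write $\tv{\xi}=\sup_{|\varphi|\le1}|\xi(\varphi)|$. Suppose that $P$ has a small set $C$, and let $T$ be the first regeneration time that this set provides. The law of $T$ involves a single copy of the chain and can be estimated from a drift condition. One would therefore like to have, for $q\ge1$,
\begin{gather}\label{eq:proto}
 \sum_{n=1}^\infty n^{q-1}\tv{P^n(x,\cdot)-\pi}
 \le \kappa_q\left(\PE_x[T^q]+\PE_\pi[T^q]\right),
\end{gather}
with a constant $\kappa_q$ which does not depend on the chain. For general kernels this is false, because the chain may be almost periodic.

For monotone chains on a totally ordered space, explicit bounds were obtained in \cite{LT,ST} when the least state is an atom, and in \cite{RT}, for geometric rates, when $C$ is a half-line $(-\infty,a_0]$. Douc, Moulines and Soulier \cite[Section 2.2]{DMS} (see also \cite{DMS2}) treat subgeometric rates for such a half-line. They keep two copies of the chain in order, so that both are in $C$ as soon as the upper one is. This gives
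\begin{gather}\label{eq:halfline}
 \tv{P^n(x,\cdot)-P^n(x',\cdot)}\le2\,\PP_{x'}(T>n)\;,\qquad x\preceq x'\;,
\end{gather}
hence \eqref{eq:proto} with $\kappa_q=2$. The same argument proves \eqref{eq:halfline} on a finite partially ordered set if $C$ is a lower set. For other small sets, \cite[Proposition 1]{DMS} makes no use of monotonicity and assumes instead that $C$ is large in comparison with the constants of the drift condition.

The other results known to us require reversibility or use a weaker distance. Arbitrary small sets are allowed in \cite{Bax,Jer} for reversible kernels with nonnegative spectrum, and mixing times are compared with hitting times in \cite{Oli,PS} for reversible chains which are lazy or run in continuous time. The bounds for monotone chains in \cite{KS,KMS} concern distances defined by increasing test functions. On a finite space with least and greatest elements, the height argument of Propp and Wilson \cite{PW} converts such bounds into total variation bounds, but it can cost a factor $\log N$ in time, where $N$ is the number of states.

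We determine here how far the assumption on the position of $C$ can be dropped. Theorem~\ref{theo:lower} is a construction which shows that \eqref{eq:proto} fails on partially ordered spaces, even when $C$ is a single point: mixing can take $\log\log N$ times longer than regeneration. Theorem~\ref{theo:upper} shows that no finite connected partially ordered set does worse. Theorem~\ref{theo:line} shows that on the real line \eqref{eq:proto} holds for every one-step small set from which regeneration is certain. The two upper bounds rest on the same observation. A chain which remembers the time has too many closed paths of certain lengths, whereas a contracting map has at most one fixed point.

The results are stated in Section~\ref{sec:results} and proved in the remaining sections.

\section{Sharp bounds for the distance to stationarity}\label{sec:results}

Besides monotonicity, two assumptions are used.
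\begin{enumerate}
\item[(A1)] There are a measurable set $C$, a number $\epsilon\in(0,1]$ and a probability $\nu$ with $P(x,\cdot)\ge\epsilon\nu$ for every $x\in C$.
\end{enumerate}
Put $s=\epsilon\mathbbm 1_C$ and $K(x,\cdot)=P(x,\cdot)-s(x)\nu$. From the state $x$, the split chain draws its next state from $\nu$ with probability $s(x)$. The regeneration time $T\ge1$ is the index of the first state so drawn. Thus $\PP_\xi(T>n)=\xi K^n(\X)$ for every initial law $\xi$.
\begin{enumerate}
\item[(A2)] $P$ has an invariant probability $\pi$, and $\PP_x(T<\infty)=1$ for every $x$.
\end{enumerate}
Neither aperiodicity nor any property of the size or shape of $C$ is assumed. We write
\[
 t_*=\sup_{x\in\X}\PE_x[T]\;,\qquad p(n)=\PP_\pi(T>n)\;,\qquad
 \Delta_n=\tv{\nu P^n-\pi}\;.
\]
The sequence $\Delta_n$ is non increasing. The letter $\kappa$ denotes positive constants which depend only on their subscripts, if any, and may change from line to line.

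\subsection{Partially ordered state spaces}

\begin{theorem}\label{theo:lower}
There is a constant $c>0$ with the following property. For every large enough integer $J$, there exist a partially ordered set with $N=(4J+2)(2^J+1)$ points, having a least and a greatest element, an irreducible stochastically monotone kernel $P$ on it, and states $x\preceq x'$, such that {\rm(A1)} holds with a singleton $C$ and $\epsilon=1$, $t_*\le N/c$, and
\[
 \tv{P^n(x,\cdot)-P^n(x',\cdot)}\ge1\qquad\text{for all } n\le cN\log\log N\;.
\]
\end{theorem}

A partially ordered set is \emph{connected} if the graph joining comparable points is connected. Some condition of this kind is needed for an upper bound, since every kernel is monotone for the trivial order.

\begin{theorem}\label{theo:upper}
Let $N\ge16$, and let $P$ be a stochastically monotone kernel on a connected partially ordered set with at most $N$ points. Assume {\rm(A1)} and {\rm(A2)}. There is an integer $n_*\le\kappa\,t_*\log\log N$ such that, for all $x$ and $n$,
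\[
 \tv{P^n(x,\cdot)-\pi}\le2^{1-\lfloor n/n_*\rfloor}\;.
\]
\end{theorem}

Markov's inequality and the Markov property give $\PP_x(T>k\lceil2t_*\rceil)\le2^{-k}$, so that $t_*^q\le\max_x\PE_x[T^q]\le\kappa_qt_*^q$. The two theorems therefore identify the worst case.

\begin{corollary}
Fix $q\ge1$. The supremum of
\[
 \max_x\sum_{n=1}^\infty n^{q-1}\tv{P^n(x,\cdot)-\pi}\Big/\max_x\PE_x[T^q]
\]
over all kernels and small sets as in Theorem~\ref{theo:upper} is of exact order $(\log\log N)^q$ as $N\to\infty$.
\end{corollary}

\begin{remark}
Theorem~\ref{theo:lower} bounds the total variation distance itself from below. The loss thus cannot be avoided by another choice of the bivariate kernel in \cite[Theorem 1]{DMS}, or by any other method.
\end{remark}

\begin{remark}
In the example, $\log\log t_*$ is also of order $\log\log N$. We do not know whether Theorem~\ref{theo:upper} holds with $\log\log(16+t_*)$ in place of $\log\log N$.
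\end{remark}

\subsection{Chains on the real line}

\begin{theorem}\label{theo:line}
Let $P$ be a stochastically monotone kernel on a Borel subset of $\mathbb R$. Assume {\rm(A1)} and {\rm(A2)}.
\begin{enumerate}
\item[\rm(i)] If $M$ is a multiple of $4$ and $t$ is an integer with $1\le t\le M/4$, then
\[
 \Delta_M\le400\left\{p(t)+\sqrt{t/M}\right\}^{2/5}\;.
\]
\item[\rm(ii)] Inequality \eqref{eq:proto} holds for every $q\ge1$ and every $x$.
\item[\rm(iii)] Let $\psi:[0,\infty)\to(0,\infty)$ be non increasing, with $\psi(v)^2=o(\psi(\lambda v))$ as $v\to\infty$ for some $\lambda>2$. If $\tau\ge1$ and $p(n)\le\psi(n/\tau)$ for all $n\ge1$, then for all $x$ and $n$,
\[
 \tv{P^n(x,\cdot)-\pi}\le2\,\PP_x(T>n/2)+\kappa_\psi\,\psi\big(n/(\kappa_\psi\tau)\big)\;.
\]
\end{enumerate}
\end{theorem}

\begin{remark}
By (ii) with $q=1$, a monotone chain on a finite totally ordered set mixes within a universal multiple of the largest expected hitting time of any one of its states. Part (iii) covers the three families of rates discussed in \cite{DMS}: one may take $\psi(v)=\log^{-\alpha}(2+v)$ or $(1+v)^{-\alpha}$ with $\alpha>0$, or $\exp(-v^\beta)$ with $0<\beta<1$.
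\end{remark}

\begin{remark}
The point of Theorem~\ref{theo:line} is that its constants do not depend on the chain. We have not tried to make them small. The function $p$ is determined by the law of $T$ under $\PP_\nu$, see \eqref{eq:p} below, and bounds for the moments of $T$ under a subgeometric drift condition can be found in \cite{DGM}.
\end{remark}

\section{Proof of Theorem~\ref{theo:lower}}
\setcounter{step}{0}

The chain carries a clock $y$ in a cyclic group. The clock advances by one unit at each step, so that it visits every value quickly, and it is perturbed by a slow random walk. A height $z$ and a direction $\sigma$ are added to make the chain monotone.

\begin{step} The order and the kernel. \end{step}
Let $J\ge6$, $D=2^J-1$, $G=\mathbb Z/D\mathbb Z$ and $\Sigma=\{\pm2^j:0\le j<J\}\subset G$. The set $\Sigma$ has $2J$ elements, and $2\Sigma=\Sigma$ because $2^J=1$ in $G$. The word length $|y|$ with respect to $\Sigma$ is at most $J$. Adjoin to $G$ two symbols $\bot$ and $\top$, which are fixed by all translations. Define
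\[
 \rho(y,y')=\begin{cases}
 |y'-y| & \text{if } y,y'\in G\;,\\
 0 & \text{if } y=\bot \text{ or } y'=\top\;,\\
 \infty & \text{otherwise.}\end{cases}
\]
This function satisfies the triangle inequality, and $\rho(y,y')=\rho(y',y)=0$ exactly when $y=y'$. Hence the following relation, of the type used by Bishop and Phelps, is a partial order on $\X=(G\cup\{\bot,\top\})\times\{0,\dots,2J\}\times\{0,1\}$:
\[
 (y,z,\sigma)\preceq(y',z',\sigma')\iff \sigma\le\sigma'\ \text{ and }\ \rho(y,y')\le z'-z\;.
\]
There are $N$ points. The least is $(\bot,0,0)$ and the greatest is $(\top,2J,1)$.

Let $\Phi:\X\to\X$ fix the states with $y\in G$, and set
\[
 \Phi(\bot,z,\sigma)=\begin{cases}(0,0,0)&z\ge J\\(\bot,0,0)&z<J\end{cases}\qquad
 \Phi(\top,z,\sigma)=\begin{cases}(0,2J,1)&z\le J\\(\top,2J,1)&z>J\;.\end{cases}
\]
For $y\in G$ we have $(0,0,0)\preceq(y,z,\sigma)$ if $z\ge J$, and $(y,z,\sigma)\preceq(0,2J,1)$ if $z\le J$. It follows that $\Phi$ preserves the order. Consider the following moves:
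\begin{enumerate}
\item[(a)] $y\to y+e$, at rate $1$ for each $e\in\Sigma$;
\item[(b)] $\sigma\to1-\sigma$, at rate $1$;
\item[(c)] $z\to z+1$ at rate $\sigma(2J-z)$, and $z\to z-1$ at rate $(1-\sigma)z$;
\item[(d)] application of $\Phi$, at rate $1$.
\end{enumerate}
The total rate is at most $4J+2$. Put $L=(8J+4)D$, so that $N\le L\le2N$. Let $P_0$ make each move with probability equal to its rate divided by $L$, and stay in place otherwise. Let $P$ be $P_0$ followed by the translation $y\to y+1$.

\begin{step} The kernel $P$ is stochastically monotone. \end{step}
\begin{proof}
Translations preserve the order, so it suffices to consider $P_0$. The order is generated by the three types of pairs below. For each of them we give a coupling of one transition which keeps the pair ordered. Moves not mentioned are made jointly by the two copies. The rates used add up to at most $8J+4\le L$.

\smallskip\noindent
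\emph{Pairs $(\bot,z,\sigma)\preceq(y,z,\sigma)$ and $(y,z,\sigma)\preceq(\top,z,\sigma)$.} All moves are made jointly.

\smallskip\noindent
\emph{Pairs $(y,z,0)\preceq(y,z,1)$.} Each copy makes its moves (b) and (c) alone. A move (b) makes the copies equal. A move (c) lowers the lower copy or raises the upper one.

\smallskip\noindent
\emph{Pairs $(y,z,\sigma)\preceq(y+e,z+1,\sigma)$, where $e\in\Sigma\cup\{0\}$, and $e=0$ if $y\notin G$.} The move (c) is made jointly at the smaller of its two rates. An excess move of rate $1$ remains: an ascent of the lower copy if $\sigma=1$, and a descent of the upper copy if $\sigma=0$. If $e=0$, it is made alone and the copies become equal.

If $e\ne0$ and $\sigma=1$, the excess move is paired with the move (a) by $-e$ of the upper copy, and both copies arrive at $(y,z+1,1)$. The lower copy makes its own move by $-e$ alone. After that move the clocks differ by $2e\in\Sigma$, so the pair is still ordered.

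If $e\ne0$ and $\sigma=0$, the excess move is paired with the move by $e$ of the lower copy, and both copies arrive at $(y+e,z,0)$. The upper copy makes its own move by $e$ alone, after which the clocks again differ by $2e$. \qed
\end{proof}

\begin{step} Let $a=(0,J,1)$, $C=\{a\}$, $\epsilon=1$ and $\nu=P(a,\cdot)$. Then $t_*\le\kappa L$. \end{step}
\begin{proof}
Let $A=G\times\{J\}\times\{1\}$. If all clock values in $G$ are identified, the process is still Markovian and the translation has no effect. The expected hitting time of $A$ is therefore $L$ times that of the continuous time chain with rates (a)--(d). We show that the latter is bounded uniformly in $J$ and in the initial state.

While $\sigma=1$ and $z<J$, the height rises at rate at least $J$. Hence, if $\sigma=1$ during two units of time and no move (d) interferes, the height ends at $J$ or above with probability at least $1/2$. The symmetric statement holds for $\sigma=0$. Moreover, the moves (b) and (d) are driven by Poisson processes of rate $1$, so the prescriptions made below on their times have probabilities bounded away from zero.

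Starting from $y=\bot$, prescribe that the moves (b) make $\sigma=1$ by time $1$ and do not occur in $[1,4]$, and that the first move (d) falls in $[3,4]$. With conditional probability at least $1/2$, the clock then enters $G$, which it never leaves. The case $y=\top$ is symmetric. Starting from $y\in G$, prescribe that $\sigma=0$ on $[1,3]$, with exactly one move (b) in $[3,4]$ and none in $[4,6]$. With conditional probability at least $1/4$, the height is at most $J$ at the time of that move and then climbs to $J$ by unit steps. So $A$ is reached within ten units of time with probability bounded below, which gives the required bound.

From a point of $A$, the kernel $P_0$ makes no move during $D$ steps with probability at least $(1-1/(2D))^D\ge1/2$. In that case the clock runs through $G$ and the chain visits $a$. The expected hitting time of $a$ is thus at most $2(\kappa L+D)$, and $T$ exceeds this hitting time by one. \qed
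\end{proof}

\begin{step} The clock is remembered for a time of order $L\log J$. \end{step}
\begin{proof}
We use the test function of Chung, Diaconis and Graham \cite{CDG} and the variance argument of Wilson \cite{Wil}. The mixing of walks generated by powers of two is studied in detail in \cite{Hou}. In this proof $\pi$ is the numerical constant.

If $y_0\in G$, then $Y_n=y_n-n$ is a random walk on $G$ which makes each step $e\in\Sigma$ with probability $1/L$. Let
\[
 F(y)=\frac1J\sum_{j=0}^{J-1}\cos(2\pi2^jy/D)\;.
\]
Multiplication by $2$ permutes $\Sigma$. Hence $F$ is an eigenfunction of the walk, with eigenvalue $1-\lambda/L$, where
\[
 0\le\lambda=2\sum_{j=0}^{J-1}\{1-\cos(2\pi2^j/D)\}\le\frac{4\pi^2(4^J-1)}{3D^2}\le14\;.
\]
For the same reason, $|F(y+e)-F(y)|\le J^{-1}\sum_{j<J}2\pi2^j/D=2\pi/J$ for $e\in\Sigma$. Conditioning on $Y_n$ gives
\[
 \operatorname{Var}F(Y_{n+1})\le\operatorname{Var}F(Y_n)+8\pi^2/(JL)\;.
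\]
We have $F(0)=1$, and since $F$ has mean zero on $G$ there is a $y'$ with $F(y')\le0$. Take $x=(0,0,0)$ and $x'=(y',J,0)$, so that $x\preceq x'$. Let $n\le(L\log J)/45$. The mean of $F(Y_n)$ is at least $\exp(-15n/L)\ge J^{-1/3}$ from $x$, and at most $0$ from $x'$. Both variances are at most $2J^{-1}\log J$. Chebyshev's inequality, applied to the event $\{F(Y_n)\ge J^{-1/3}/2\}$, yields
\[
 \tv{P^n(x,\cdot)-P^n(x',\cdot)}\ge2-32J^{-1/3}\log J\;,
\]
which exceeds $3/2$ for large $J$. \qed
\end{proof}

Since $L\ge N$ and $\log J\sim\log\log N$, only irreducibility remains. Modify $P$ so that, with a small probability, it jumps to a uniformly chosen state, and modify $\nu=P(a,\cdot)$ accordingly. The new kernel is monotone and irreducible. For fixed $J$, the expected hitting times of $a$ and the finitely many distances considered above are continuous in this probability. Taking it small enough proves the theorem. \qed

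\section{A criterion based on closed paths}\label{sec:closed}

In this section only (A1) and (A2) are assumed. Let $b_n=\PP_\nu(T=n)$, let $S_k$ be a sum of $k$ independent variables with law $(b_n)$, and put
\[
 u_n=\sum_{k\ge0}\PP(S_k=n)\;,\qquad U_n=\sum_{0\le j<n}u_j\;,\qquad\mu=\PE_\nu[T]\;.
\]
Iterating $\pi=\pi K+\pi(s)\nu$ shows that $\mu=1/\pi(s)<\infty$ and gives the first identity below. The second is the last regeneration decomposition.
\begin{gather}\label{eq:last}
 \pi=\mu^{-1}\sum_{k\ge0}\nu K^k\;,\qquad \nu P^n=\sum_{k=0}^nu_{n-k}\,\nu K^k\;.
\end{gather}
In particular,
\begin{gather}\label{eq:p}
 \PP_\pi(T=k+1)=\mu^{-1}\PP_\nu(T>k)\;,\qquad p(t)=\mu^{-1}\PE_\nu[(T-t)_+]\;.
\end{gather}
Take total masses in the second identity of \eqref{eq:last}, and sum over $n<j$, then over $n<2j$. This gives
\begin{gather}\label{eq:U}
 \mu U_j\ge j\;,\qquad \mu U_j\{1-p(j)\}\le2j\;.
\end{gather}
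Decomposing at the first regeneration also gives
\begin{gather}\label{eq:first}
 \tv{P^{n+j}(x,\cdot)-\pi}\le\Delta_n+2\,\PP_x(T>j)\;.
\end{gather}

Let $\alpha_i(x)=K^is(x)=\PP_x(T=i+1)$, and let $\beta_k$ be the density of $\nu K^k$ with respect to $\pi$. Then $\sum_i\alpha_i=1$, and we may assume that $\sum_k\beta_k=\mu$. The paths which regenerate by time $\ell$ contribute to $P^\ell(x,dy)$ the measure $g_\ell(x,y)\pi(dy)$, where
\[
 g_\ell(x,y)=\sum_{i+j+k=\ell-1}\alpha_i(x)\,u_j\,\beta_k(y)\;.
\]
Given an integer $M$, a bar denotes the average over $1\le\ell\le M$. By \eqref{eq:U},
\[
 \bar g(x,y)\ge\mu^{-1}\sum_{i,k}\alpha_i(x)\beta_k(y)\{1-(i+k)/M\}_+\;.
\]
Together with \eqref{eq:p}, this yields
\begin{gather}\label{eq:eta}
 \eta(x):=\int\{1-\bar g(x,y)\}_+\,\pi(dy)\le\PE_x[1\wedge(T/M)]+\PE_\pi[1\wedge(T/M)]\;.
\end{gather}
If $0\le\varphi\le1$, then $\bar P\varphi\ge\pi(\varphi)-\eta$, where $\bar P=M^{-1}\sum_{\ell=1}^MP^\ell$. The same holds for $1-\varphi$, so
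\begin{gather}\label{eq:cesaro}
 |\bar P\varphi(x)-\pi(\varphi)|\le\eta(x)\;.
\end{gather}

The next lemma passes from time averages to a fixed time. Let $\Omega$ be a probability space and let $\iota:\Omega\to\X$ be a measurable map with law $\pi$. We write $g_\ell(\omega,\omega')$ for $g_\ell(\iota(\omega),\iota(\omega'))$, and double integrals are taken over $\Omega^2$.

\begin{lemma}\label{lem:closed}
Let $M$ be a multiple of $4$, let $t$ be an integer with $1\le t\le M/4$, and put $\gamma=p(t)+\sqrt{t/M}$. Suppose that measurable functions $0\le a_\ell\le g_\ell$ on $\Omega^2$ satisfy
\begin{gather}
 \iint(\bar g-\bar a)\le\delta\;,\label{eq:defect}\\
 c_{\ell,m}:=\iint a_\ell(\omega,\omega')\,a_m(\omega',\omega)\le1+\delta\;,\qquad1\le\ell,m\le M\;.\label{eq:trace}
\end{gather}
Then $\Delta_M\le48\delta+74\gamma$.
\end{lemma}

\begin{proof}
Put $w_n=\sum_{v=1}^nvb_vu_{n-v}$. We first show that $c_{\ell,m}\le w_{\ell+m}$. Since $\pi(\beta_k\alpha_i)=b_{k+i+1}$,
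\[
 c_{\ell,m}\le\iint g_\ell(\omega,\omega')g_m(\omega',\omega)
 =\sum b_{i+k'+1}\,u_j\,b_{k+i'+1}\,u_{j'}\;,
\]
where the sum is over $i+j+k=\ell-1$ and $i'+j'+k'=m-1$. Fix $i$ and $k'$, and let $v=i+k'+1$. The sum of $u_jb_{k+i'+1}u_{j'}$ over the other four indices equals $u_{\ell+m-v}$. Indeed, it decomposes this probability according to the last renewal $j\le\ell-1-i$ and the renewal which follows it. At most $v$ pairs $(i,k')$ give the same $v$, which proves the claim.

By \eqref{eq:eta}, $\pi(\eta)\le2\gamma$, so $\iint(1-\bar a)_+\le\delta+2\gamma$. For nonnegative numbers, $vv'\ge1-(1-v)_+-(1-v')_+$. Hence
\[
 M^{-2}\sum_{\ell,m}c_{\ell,m}=\iint\bar a(\omega,\omega')\bar a(\omega',\omega)\ge1-2\delta-4\gamma\;.
\]
By \eqref{eq:trace}, $(1-w_{\ell+m})_+\le1+\delta-c_{\ell,m}$, and the average of the right-hand side is at most $3\delta+4\gamma$. Every $n\in(M/2,M]$ can be written as $\ell+m$ in at least $M/2$ ways. Therefore
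\begin{gather}\label{eq:w}
 \sum_{M/2<n\le M}(1-w_n)_+\le M(6\delta+8\gamma)\;.
\end{gather}

We now replace $w_n$ by $\mu u_n$. By exchangeability of the summands of $S_k$, we have $w_n=\sum_{k\ge1}(n/k)\PP(S_k=n)$. Thus
\[
 \sum_{n=1}^M(w_n-\mu u_n)_+\le\sum_{1\le k\le M/\mu}\PE[(S_k/k-\mu)_+]\;.
\]
Truncate each summand at $t$. The part removed has mean $\mu p(t)$ by \eqref{eq:p}, and the part kept has variance at most $t\mu$. So the $k$-th term on the right is at most $\mu p(t)+\frac12\sqrt{t\mu/k}$, and the sum is at most $Mp(t)+\sqrt{tM}=M\gamma$. With \eqref{eq:w}, we obtain
\[
 \sum_{M/2<n\le M}(1-\mu u_n)_+\le M(6\delta+9\gamma)\;.
\]
Finally, $\Delta_n/2$ is the mass of the positive part of $\pi-\nu P^n$. For $3M/4<n\le M$, \eqref{eq:last} and \eqref{eq:p} give
\[
 \tfrac12\Delta_M\le\tfrac12\Delta_n\le p(t)+\sum_{k<t}\PP_\pi(T=k+1)\,(1-\mu u_{n-k})_+\;,
\]
and every index $n-k$ here lies in $(M/2,M]$. Averaging over these $M/4$ values of $n$ yields $\Delta_M/2\le\gamma+4(6\delta+9\gamma)$. \qed
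\end{proof}

\section{Proof of Theorem~\ref{theo:upper}}
\setcounter{step}{0}

We may assume that $\X$ has at least two points. Since $\X$ is finite, (A2) implies $t_*<\infty$. Put $M_0=\lceil8t_*\rceil$ and $\lambda=2^{-1/(2M_0)}$.

\begin{step} There is a metric $d$ on $\X$ such that, for all $x$, $y$ and $\ell$, the laws $P^\ell(x,\cdot)$ and $P^\ell(y,\cdot)$ have a coupling $(X,Y)$ with $\PE[d(X,Y)]\le\lambda^\ell d(x,y)$. \end{step}
\begin{proof}
We combine the Perron--Frobenius theory of monotone matrices \cite{KK} with path coupling \cite{BD}. In the space of real functions modulo constants, the non decreasing functions form a closed convex cone with non empty interior. This cone contains no line because $\X$ is connected, and $P$ preserves it. A linear map which preserves such a cone has its spectral radius as an eigenvalue \cite[Chapter 1, Theorem 3.2]{BP}. Let $\varrho\le1$ be the spectral radius of $P$ on this quotient space.

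By \eqref{eq:eta} and \eqref{eq:cesaro} with $M=M_0$, the operator $\bar P$ multiplies the oscillation of any function by at most $1/2$. Applying this to an eigenvector gives $\varrho^{M_0}\le M_0^{-1}\sum_{\ell=1}^{M_0}\varrho^\ell\le1/2$, so $\varrho<\lambda$.

Let $\varphi(x)$ be the number of points $y\preceq x$. The series $h=\sum_{n\ge0}\lambda^{-n}P^n\varphi$ converges modulo constants. Its sum is strictly increasing, and $\lambda^\ell h-P^\ell h$ is non decreasing. Give the edge between two comparable points $x,y$ the length $|h(x)-h(y)|$, and let $d$ be the shortest path metric. If $x\preceq y$, Strassen's theorem provides a coupling with $X\preceq Y$. Then
\[
 \PE[d(X,Y)]\le P^\ell h(y)-P^\ell h(x)\le\lambda^\ell\{h(y)-h(x)\}\;.
\]
For general $x$ and $y$, glue these couplings along a shortest path. \qed
\end{proof}

\begin{step} Let $A\ge8$ and $\ell\ge1$. There are a random map $f:\X\to\X$ and a random set $E\subset\X$ such that $f(x)$ has law $P^\ell(x,\cdot)$ for every $x$,
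\begin{gather}
 d(f(x),f(y))<d(x,y)\quad\text{for all distinct } x,y\in E\;,\label{eq:contract}\\
 \PP(x\notin E)\le(16/A+20A\lambda^\ell)\log N\quad\text{for every } x\;.\label{eq:bad}
\end{gather}
\end{step}
\begin{proof}
Scale $d$ to have diameter $1$. We use the following theorem of Mendel and Naor \cite[Theorem 3.2]{MN}. There is a random sequence of partitions $\mathcal P_0=\{\X\},\mathcal P_1,\dots$, each refining the previous one, such that the cells of $\mathcal P_k$ have diameter at most $8^{-k}$ and each $x$ is \emph{padded} with probability at least $N^{-16/A}$. Here $x$ is called padded if, for every $k$, its cell $\mathcal P_k(x)$ contains the ball of centre $x$ and radius $8^{-k}/A$.

Independently, list the points of $\X$ in uniformly random order, and let $c_k(x)$ be the first point of $\mathcal P_k(x)$. Then $c_k(x)=x$ for large $k$. Join $c_{k+1}(x)$ to $c_k(x)$ whenever they differ, and call these the edges of $x$. Every point except the first is joined to exactly one earlier point, so the edges of all the points form a spanning tree. Given the partitions, the expected number of edges of $x$ is
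\[
 \sum_{k\ge0}\left(1-\frac{|\mathcal P_{k+1}(x)|}{|\mathcal P_k(x)|}\right)
 \le\sum_{k\ge0}\log\frac{|\mathcal P_k(x)|}{|\mathcal P_{k+1}(x)|}\le\log N\;.
\]
Given the partitions and the list, construct $f$ by gluing the couplings of Step~1 along the tree. Let $E$ consist of the padded points $x$ such that $d(f(z),f(z'))\le d(z,z')/(20A)$ for every edge $\{z,z'\}$ of $x$. Markov's inequality and $1-N^{-16/A}\le(16/A)\log N$ give \eqref{eq:bad}.

Let $x\ne y$ belong to $E$, and let $k$ be the last level at which they share a cell. Since $x$ is padded, $d(x,y)\ge8^{-k-1}/A$. Following the edges of $x$ and of $y$ up to $c_k(x)=c_k(y)$, we get
\[
 d(f(x),f(y))\le\frac2{20A}\sum_{i\ge k}8^{-i}=\frac{32}{35}\cdot\frac{8^{-k-1}}A<d(x,y)\;.
\]
This is \eqref{eq:contract}. \qed
\end{proof}

\begin{step} Application of Lemma~\ref{lem:closed}. \end{step}
Let $B_\ell(x,y)=\PP(x\in E,\ f(x)=y)\le P^\ell(x,y)$. Take independent pairs $(f,E)$ and $(f',E')$ for the lengths $\ell$ and $m$. By \eqref{eq:contract}, at most one point $x$ satisfies $x\in E$, $f(x)\in E'$ and $f'(f(x))=x$. Taking expectations,
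\[
 \sum_{x,y}B_\ell(x,y)B_m(y,x)\le1\;.
\]
Let $\Omega$ be the support of $\pi$, and put $a_\ell(x,y)=g_\ell(x,y)\wedge\{B_\ell(x,y)/\pi(y)\}$. Then \eqref{eq:trace} holds. Also $\pi(y)(g_\ell-a_\ell)(x,y)\le(P^\ell-B_\ell)(x,y)$, so $\iint(g_\ell-a_\ell)$ is bounded both by $1$ and by the right-hand side of \eqref{eq:bad}.

Choose $\delta=10^{-3}$ and $A=32\delta^{-1}\log N$. The right-hand side of \eqref{eq:bad} is at most $3\delta/4$ for $\ell\ge\ell_0$, where $\ell_0\le\kappa\,t_*\log\log N$. Let $t=\lceil2t_*/\delta\rceil$, and let $M$ be the least multiple of $4$ which exceeds both $4\ell_0/\delta$ and $4t/\delta^2$. Then \eqref{eq:defect} holds and $\gamma\le\delta$, so $\Delta_M\le122\delta\le1/4$.

By \eqref{eq:first}, the integer $n_*=M+M_0$ satisfies $\tv{P^{n_*}(x,\cdot)-\pi}\le1/2$ for every $x$. The Dobrushin coefficient of $P^{n_*}$ is thus at most $1/2$, and the theorem follows. \qed

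\section{Proof of Theorem~\ref{theo:line}}
\setcounter{step}{0}

On the line, a maximal inequality controls all distances from a point at once. It replaces the union bound over the edges of $x$ in the previous proof.

To prove (i), let $\gamma$ be as in Lemma~\ref{lem:closed} and put $\theta=\gamma^{1/5}$. We may assume that $\theta^2<1/2$. Let $\iota$ be the quantile function of $\pi$, and let $\Omega=\{\omega\in(0,1):\iota(\omega)\in\X\}$, a set of full Lebesgue measure. Let $H(y,\cdot)$ be the uniform law on the possibly degenerate interval $[\pi((-\infty,y)),\pi((-\infty,y])]$. Then $\pi(dy)H(y,d\omega)$ is the law of $(\iota(\omega),\omega)$ under Lebesgue measure. The kernel
\[
 \hat P_\ell(\omega,\cdot)=(P^\ell H)(\iota(\omega),\cdot)
\]
therefore dominates $g_\ell(\omega,\omega')\,d\omega'$, and it is stochastically non decreasing in $\omega$.

As in \cite[Section 2.2]{DMS}, draw one uniform variable on $(0,1)$, and let $f_\ell(\omega)$ be the corresponding quantile of $\hat P_\ell(\omega,\cdot)$. This is a random non decreasing map from $\Omega$ to $[0,1]$. Put $I=\Omega\cap(\theta^2,1-\theta^2)$ and
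\[
 E_\ell=\{\omega\in I:\ |f_\ell(\omega')-f_\ell(\omega)|\le\theta|\omega'-\omega|\text{ for all }\omega'\in I\}\;.
\]
By monotonicity it is enough to test a countable dense set of points $\omega'$, so this definition is jointly measurable.

\begin{step} $M^{-1}\sum_{\ell=1}^M\PE[\mathrm{Leb}(\Omega\setminus E_\ell)]\le6\theta^2$. \end{step}
\begin{proof}
Let $O_\ell$ be the oscillation of $f_\ell$ on $I$, which is the mass of its Stieltjes measure on $(\theta^2,1-\theta^2)$. On $I\setminus E_\ell$, the uncentred Hardy--Littlewood maximal function of this measure exceeds $\theta$. The weak type inequality, whose constant on the line is $2$, gives $\mathrm{Leb}(I\setminus E_\ell)\le2O_\ell/\theta$. By monotonicity,
\[
 \theta^2O_\ell\le\int_{1-\theta^2}^1f_\ell(\omega)\,d\omega-\int_0^{\theta^2}f_\ell(\omega)\,d\omega\;.
\]
Now $\PE[f_\ell(\omega)]=P^\ell\varphi(\iota(\omega))$, where $\varphi(y)\in[0,1]$ is the mean of $H(y,\cdot)$. By \eqref{eq:cesaro}, the average of $\PE[O_\ell]$ over $\ell$ is at most $\pi(\eta)/\theta^2\le2\theta^3$. Adding $\mathrm{Leb}(\Omega\setminus I)=2\theta^2$ gives the result. \qed
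\end{proof}

\begin{step} Proof of {\rm(i)}. \end{step}
Let $B_\ell(\omega,d\omega')=\PP(\omega\in E_\ell,\ f_\ell(\omega)\in d\omega')$. Let $\chi_\ell\in[0,1]$ be the density of $d\omega\,B_\ell(\omega,d\omega')$ with respect to $d\omega\,\hat P_\ell(\omega,d\omega')$, and put $a_\ell=\chi_\ell g_\ell$. Then $a_\ell(\omega,\omega')\,d\omega'\le B_\ell(\omega,d\omega')$ for almost every $\omega$, and $\iint(g_\ell-a_\ell)\le\PE[\mathrm{Leb}(\Omega\setminus E_\ell)]$. So \eqref{eq:defect} holds with $\delta=6\theta^2$.

Take independent pairs $(f,E)$ and $(f',E')$ for the lengths $\ell$ and $m$. For $h>0$, consider the set
\[
 \{\omega\in E:\ f(\omega)\in E',\ |f'(f(\omega))-\omega|\le h\}\;.
\]
Any two of its points satisfy $|\omega_1-\omega_2|\le\theta^2|\omega_1-\omega_2|+2h$, so its measure is at most $2h/(1-\theta^2)$. Taking expectations,
\[
 \iint a_\ell(\omega,\omega')\left\{\frac1{2h}\int_{|\omega''-\omega|\le h}a_m(\omega',\omega'')\,d\omega''\right\}d\omega\,d\omega'\le\frac1{1-\theta^2}\;.
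\]
Let $h\to0$. Lebesgue's differentiation theorem and Fatou's lemma give $c_{\ell,m}\le1/(1-\theta^2)\le1+\delta$. Lemma~\ref{lem:closed} now yields $\Delta_M\le288\theta^2+74\theta^5\le400\theta^2$.

\begin{step} For all $n,j\ge1$,
\begin{gather}\label{eq:square}
 \Delta_{2n+2j}\le\Delta_n^2+10\,p(j)\;.
\end{gather}
\end{step}
\begin{proof}
We may assume that $p(j)\le1/2$. Let $n\le m<n+j$. Integrating \eqref{eq:first} with respect to the measure $|\nu P^m-\pi|\le\nu P^m+\pi$, whose mass is $\Delta_m\le\Delta_n$, gives
\[
 \Delta_{2n+2j}\le\Delta_{m+n+j}\le\Delta_n^2+2\,\PP_{\nu P^m}(T>j)+2p(j)\;.
\]
The expected number of renewals among $j$ consecutive times is at most $U_j$. By \eqref{eq:last} and \eqref{eq:U}, $\sum_{m=n}^{n+j-1}\nu P^m\le\mu U_j\pi\le4j\pi$. Averaging over $m$ proves \eqref{eq:square}. \qed
\end{proof}

\begin{step} Proof of {\rm(ii)}. \end{step}
Assume that $\tau=\PE_\pi[T^q]^{1/q}$ is finite. Then $\tau\ge1$ and $p(t)\le\tau/t$. By (i), there is an integer $1\le n_0\le\kappa_q\tau$ with $\Delta_{n_0}\le4^{-q}/2$. Put $n_i=4^in_0$ and $v_i=n_i^q\Delta_{n_i}$. Applying \eqref{eq:square} with $n=j=n_i$, we get
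\[
 v_{i+1}\le v_i/2+10\cdot4^q\,n_i^q\,p(n_i)\;.
\]
Since $\sum_in_i^qp(n_i)=\PE_\pi[\sum_{i:n_i<T}n_i^q]\le2\tau^q$, it follows that $\sum_iv_i\le\kappa_q\tau^q$. As $\Delta_n$ is non increasing, $\sum_{n\ge1}n^{q-1}\Delta_n\le\kappa_q\tau^q$. Finally, \eqref{eq:first} gives
\begin{gather}\label{eq:half}
 \tv{P^n(x,\cdot)-\pi}\le\Delta_{\lceil n/2\rceil}+2\,\PP_x(T>n/2)\;,
\end{gather}
and \eqref{eq:proto} follows by summation.

\begin{step} Proof of {\rm(iii)}. \end{step}
Note that $\psi(v)\le\psi(v)^2/\psi(\lambda v)\to0$. Choose $v_0\ge1$ such that $40\psi(v)^2\le\psi(\lambda v)$ for $v\ge v_0$. By (i), there is a number $A$, depending only on $\psi$, such that $2/\lambda+6/A\le1$ and $\Delta_n\le\psi(\lambda v_0)$ for $n\ge A\tau$. We claim that
\[
 \Delta_n\le20\,\psi\big(n/(A\tau)\big)\qquad\text{for } n\ge v_0A\tau\;.
\]
For $n\le\lambda v_0A\tau$ this holds by the choice of $A$. For larger $n$, put $n'=\lceil n/\lambda\rceil$ and $j=\lceil n/A\rceil$. Then $n'\ge v_0A\tau$ and $2n'+2j\le n$. By induction and \eqref{eq:square},
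\[
 \Delta_n\le400\,\psi\big(n/(\lambda A\tau)\big)^2+10\,\psi\big(n/(A\tau)\big)\le20\,\psi\big(n/(A\tau)\big)\;,
\]
which proves the claim. For $n<v_0A\tau$ we have $\Delta_n\le2\psi(n/(A\tau))/\psi(v_0)$. Inserting these two bounds in \eqref{eq:half} completes the proof. \qed

\end{document}
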